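# Minimax Rates for Continual Federated Learning with Private Summaries of Past Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) on time-evolving data must fit objectives that are no longer available, because clients leave and old data are deleted. Continual Federated Learning (CFL) replaces these objectives by stored summaries, and its analyses assume that the summaries lose little information. We determine how much must be lost when the summaries are differentially private. The server has unlimited memory and computation, and unrestricted access to the $N$ clients of the current round.

For smooth strongly convex objectives in dimension $d\ge2$, if every client participates once, the minimax error after $T$ rounds is $\tilde\Theta((\varepsilon^2N^2T)^{-2/d})$. Even a small constant error requires exponentially many clients. If two cohorts alternate, exactly $\lceil d/2\rceil+1$ rounds are needed for error $\tilde O((\varepsilon N)^{-2})$ in fixed dimension. In high dimension, error $\alpha$ requires $\Omega(\sqrt\kappa\log(1/(\kappa\alpha)))$ rounds at condition number $\kappa$, and $\Omega(1/\sqrt\alpha)$ rounds for general convex objectives. Accelerated gradient descent is therefore optimal among all private algorithms, with no oracle, linear-span or message-size restriction.

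## 1. Introduction

Federated Learning (FL) trains a shared model on data that belong to many clients. In deployed systems, both the clients and their data change over time. Guo et al. (2021a) formulate this setting as Continual Federated Learning (CFL), where the goal is to minimize the average of all past and present objectives. Their algorithm CFL-R stores gradients and Hessians in place of past data, in the spirit of regularization-based Continual Learning (Kirkpatrick et al., 2017).

The rates of CFL-R are proved under zero *information loss*, meaning that the summary reproduces the past gradients exactly. A follow-up assumes that the loss is bounded by a given constant (Guo et al., 2021b). Neither work determines how small the loss can be. Storing every objective would make it zero, but the summaries were introduced because clients are entitled to withdraw their data. The underlying question is therefore:

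> How well can a federated system learn from time-evolving data if everything it remembers must be private?

We answer this question for the smooth convex objectives of CFL. Our only constraint is that the information carried between rounds is $(\varepsilon,\delta)$-differentially private. The lower bounds apply equally to privatized Hessians, higher-order expansions, distilled models and synthetic replay data.

**Contribution.** In this paper, we

- determine the minimax rate when clients participate once, and show that the information loss is bounded away from zero unless there are $e^{\Omega(d)}$ clients;
- determine the exact exponent gained from each additional round when two cohorts alternate;
- prove that the accelerated rates $e^{-\Theta(T/\sqrt\kappa)}$ and $1/T^2$ cannot be improved by any private algorithm in high dimension;
- show that, under a cryptographic assumption, the one-visit barrier persists for efficient algorithms even when client objectives have short descriptions.

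## 2. Related Work

Round lower bounds for heterogeneous convex optimization split the chain function of Nesterov (2004) between two machines (Arjevani & Shamir, 2015; Woodworth et al., 2020) or two times of day (Eichner et al., 2019). They restrict how the algorithm accesses the objectives. Some restriction is unavoidable, since otherwise one machine can send its entire objective. Private algorithms with accelerated round complexity are known (Lowy & Razaviyayn, 2023; Gao et al., 2024), and their optimality has been measured against these restricted bounds.

For local privacy, Smith et al. (2017) give non-interactive algorithms with sample complexity exponential in $d$, and lower bounds for neighborhood-based oracles. Dagan & Feldman (2020) prove an unrestricted $\exp(\Omega(d^{0.16}))$ lower bound for non-interactive protocols and ask about multiple rounds. Their instances are linear models, whereas ours are general smooth convex functions. On the other hand, we allow multiple rounds and a server that sees the raw current data. The latter also distinguishes our model from pan-privacy (Cheu & Ullman, 2021).

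Cohen et al. (2023) relate privacy of the stored state to data deletion. Chan et al. (2026) and Shihab et al. (2026) design private continual learners. We are not aware of earlier minimax rates for the model studied here.

Our proofs build on several known ideas:

- The random tables and score computation come from fingerprinting (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015).
- The induction over rounds follows pointer chasing (Nisan & Wigderson, 1993; Yehudayoff, 2020). Communication arguments were applied to privacy by McGregor et al. (2010) and Joseph et al. (2020).
- The multiresolution summary adapts the estimator of Salehkaleybar et al. (2021).
- The use of traitor tracing is due to Dwork et al. (2009).

The new ingredients are a pointer-chasing bound for approximate privacy with arbitrary messages, and two embeddings of the resulting problem into smooth convex objectives.

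## 3. Private Continual Federated Learning Framework

### 3.1. Scenarios

There are $T\ge2$ rounds. In round $t$, there are $N$ clients with objectives $f_{t,1},\dots,f_{t,N}$, whose average is $f_t$.

1. **Scenario 1 (S1: one-time clients).** All $NT$ clients are distinct, and their objectives are arbitrary. The global objective is $f=\frac1T\sum_tf_t$. For simplicity, $T$ is even.
2. **Scenario 2 (S2: recurring cohorts).** A cohort $A$ is present in odd rounds and a cohort $B$ in even rounds, as with daytime and nighttime users. Client objectives stay fixed, and $f=\frac12(f_A+f_B)$.

S1 is the first scenario of Guo et al. (2021a), with no stochastic assumption on the drift. S2 is a periodic counterpart of their second scenario.

### 3.2. Formulation

**Definition 3.1 (Private CFL algorithm).** In round $t$, an algorithm generates a summary $Y_t$ from $Y_{<t}$, the current objectives and fresh randomness, by an arbitrary rule. Nothing else is carried between rounds. The output $\hat\omega$ is part of $Y_T$. The algorithm is *private* if the transcript $Y=(Y_1,\dots,Y_T)$ satisfies
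$$\Pr(Y\in S)\le e^\varepsilon\Pr(Y'\in S)+\delta$$
for every event $S$, whenever $Y'$ is obtained after replacing one client's objective.

**Definition 3.2 (Minimax error).** Let $\mathbb B$ be the unit ball of $\mathbb R^d$. For scenario S$s$, define
$$\mathcal R_s=\inf_{\text{private algorithms}}\ \sup_{\text{instances}}\ \mathbb E f(\hat\omega)-f(\omega^\star).$$
The supremum is over instances satisfying Assumption 1 for which $f$ has a global minimizer $\omega^\star\in\mathbb B$. Privacy is required on all inputs satisfying Assumption 1.

Without privacy, $\mathcal R_1=\mathcal R_2=0$ already for $T=2$.

### 3.3. Assumptions

**Assumption 1 (Smoothness and convexity).** Client objectives belong to the class $\mathcal F_\mu$ of $1$-smooth, $\mu$-strongly convex functions $g:\mathbb R^d\to\mathbb R$ with $\|\nabla g(0)\|\le1$. We write $\kappa=1/\mu$. The general convex case is $\mu=0$.

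In particular, $\|\nabla g\|\le2$ on $\mathbb B$. For smoothness $L$ and radius $F$, rescaling multiplies all errors by $LF^2$.

**Assumption 2 (Privacy parameters).** $1/N\le\varepsilon\le1$ and $0<\delta\le1/(2000NT^2)$.

Throughout, $c,C>0$ are absolute constants and $C_d$ depends only on $d$. The notation $\tilde O$ hides powers of $\log(NT/\delta)$ and constants depending on the parameters declared fixed.

## 4. Theoretical results

Table 1 summarizes the rates. The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

**Table 1: Error of the best private algorithm**, up to constants and logarithms. Here $Q=\varepsilon^2N^2T$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| S1, fixed $d\ge2$ and $\kappa$ | $Q^{-2/d}$ | $Q^{-2/d}$ |
| S2, fixed $d\ge2$, $\kappa$ and $T$ | $(\varepsilon N)^{-4(T-1)/d}$ | $(\varepsilon N)^{-4(T-1)/d}+(\varepsilon N)^{-2}$ |
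| S2, large $d$, strongly convex | $\mu e^{-CT/\sqrt\kappa}$ | $e^{-cT/\sqrt\kappa}+\kappa d/(\varepsilon N)^2$ |
| S2, large $d$, general convex | $1/T^2$ | $1/T^2+\sqrt d/(\varepsilon N)$ |

### 4.1. Optimal convergence rates

**Theorem 4.1 (Minimax rate under scenario S1).** *Let $\mu\le1/4$ and $Q=\varepsilon^2N^2T$. In every dimension,*
$$\mathcal R_1\ge c\,Q^{-2/d}.$$
*For fixed $d\ge2$ and $\mu>0$, we have $\mathcal R_1=\tilde O(Q^{-2/d})$.*

The constant $c$ is independent of $d$. Hence an error of at most $c/2$ requires $Q\ge2^{d/2}$, even at condition number $4$.

**Theorem 4.2 (Minimax rate under scenario S2, fixed dimension).** *Let $\mu\le1/4$. In every dimension,*
$$\mathcal R_2\ge c^T\,(T^2\varepsilon N)^{-4(T-1)/d}.$$
*For fixed $d\ge2$, $\mu>0$ and $T$,*
$$\mathcal R_2=\tilde O\big((\varepsilon N)^{-4(T-1)/d}+(\varepsilon N)^{-2}\big).$$

Each additional round thus improves the exponent by exactly $4/d$, until the rate $(\varepsilon N)^{-2}$ of centralized private training is reached. For fixed $\varepsilon$ and $\delta=N^{-O(1)}$, this takes exactly $\lceil d/2\rceil+1$ rounds.

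**Theorem 4.3 (Optimality of acceleration under scenario S2).**

*(1) If $\kappa\ge64$ and $d\ge C\kappa T\log(NT)$, then*
$$\frac{\mu}{32}\Big(1-\frac4{\sqrt\kappa}\Big)^{2(T-1)}\le\mathcal R_2\le Ce^{-cT/\sqrt\kappa}+\frac{C\kappa d\log(1/\delta)}{\varepsilon^2N^2}.$$

*(2) If $\mu=0$ and $d\ge CT^3\log(NT)$, then*
$$\frac{2^{-13}}{T^2}\le\mathcal R_2\le\frac C{T^2}+\frac{C\sqrt{d\log(1/\delta)}}{\varepsilon N}.$$

The upper bounds are attained by the standard accelerated method with noisy gradients. The required dimension grows only logarithmically in $N$, so the lower bounds also hold when the noise terms are negligible. In that regime, no private summary saves more than a constant factor in rounds over one gradient per round. In the strongly convex case, this comparison is for target errors $\alpha\le\kappa^{-2}$.

### 4.2. Efficient algorithms and short objectives

The hard objectives above encode tables with at least $(\varepsilon N)^2$ entries. Long descriptions are needed for an unconditional bound, because private query release (Hardt & Rothblum, 2010) can summarize short records in exponential time. Against efficient algorithms, short descriptions suffice.

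**Assumption 3 (Succinct traitor tracing).** There is a polynomial $m(\lambda)$ and a polynomial-time scheme that, for any polynomial number $N(\lambda)$ of users, has keys and ciphertexts of length $m(\lambda)$. Decryption is deterministic and runs in a fixed polynomial time in $\lambda$. Except with negligible probability:

1. Every key correctly decrypts an encrypted bit.
2. If an efficient adversary builds a decoder from a set of keys, the tracing algorithm accuses no user outside that set.
3. If that decoder recovers a uniformly random encrypted bit with probability at least $2/3$, the tracing algorithm accuses some user.

Goyal et al. (2018) construct such schemes from Learning with Errors.

**Theorem 4.4 (Computational barrier).** *Under Assumption 3, there is a subfamily of $\mathcal F_{1/4}$ in dimension $d=O(m(\lambda))$ whose members have $O(m(\lambda))$-bit descriptions and polynomial-time values and gradients, with the following property. For every polynomial $N(\lambda)$, every polynomial-time private algorithm with $T=2$ has worst-case expected error at least $c$ on this subfamily, for all large $\lambda$.*

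### 4.3. Connection with prior work

**Information loss in CFL.** Suppose a private transcript in S1 defines a surrogate $\tilde f$, with information loss $\Delta=\nabla f-\nabla\tilde f$. For $\mu=1/4$, projected gradient descent using $\nabla\tilde f$ and unit step size satisfies
$$\|\omega_{k+1}-\omega^\star\|\le\tfrac34\|\omega_k-\omega^\star\|+\sup_{\mathbb B}\|\Delta\|.$$
Theorem 4.1 therefore gives $\mathbb E\sup_{\mathbb B}\|\Delta\|^2\ge cQ^{-2/d}$ in the worst case. No private summary can satisfy the zero-loss hypothesis of Guo et al. (2021a) throughout their function class.

**Time-invariant data.** If all rounds of S1 have the same average objective, Lemmas A.1 and A.2 give error $O(e^{-cT/\sqrt\kappa}+\kappa d\log(1/\delta)/Q)$. The exponential dependence on $d$ thus requires both privacy and drift.

**Conventional FL.** Consider $R$ rounds of communication between two groups of clients that share no secret randomness, with a private transcript. Such a protocol can be run in $2R$ rounds of S2: each group samples its next message from its conditional law given its data and the transcript. Theorem 4.3 therefore applies to locally private and inter-silo private FL. For example, with $\varepsilon=1$ and $d\ge CN^{3/4}\log N$, error $N^{-1/2}$ requires $\Omega(N^{1/4})$ rounds for general convex objectives.

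## 5. A Rate-Optimal Summary

The fixed-dimension algorithms keep the additive structure of CFL-R. In place of derivatives at one point, they store gradient differences at several resolutions.

Let $\Omega\subseteq\mathbb B$ be closed and convex, with diameter at most $r$. For a noise level $\sigma\le1/2$, set $\Lambda=\lfloor\frac2d\log_2\frac1\sigma\rfloor$. For $0\le l\le\Lambda$, choose an $r2^{-l}$-net $P_l\subseteq\Omega$ with at most $(3\cdot2^l)^d$ points, where $P_0=\{v_0\}$. For $v\in P_l$ with $l\ge1$, let $\pi_l(v)$ be a nearest point of $P_{l-1}$. Define
$$D_0(g)=\nabla g(v_0),\qquad D_l(g)=\big(\nabla g(v)-\nabla g(\pi_l(v))\big)_{v\in P_l}.$$
For $g\in\mathcal F_\mu$, these vectors have norms at most $B_0=2$ and $B_l=2r2^{-l}(3\cdot2^l)^{d/2}$, respectively. Hence
$$\Phi_\Omega(g)=\frac1{\sqrt{\Lambda+1}}\big(D_l(g)/B_l\big)_{l=0}^\Lambda$$
is linear in $g$ and has norm at most $1$.

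**Lemma 5.1 (Information loss of the summary).** *Let $d\ge2$ and $\ell=\log(e/\sigma)$. There is a decoder that always returns some $\tilde g\in\mathcal F_\mu$ and has the following property. For every $g\in\mathcal F_\mu$, on input $\Phi_\Omega(g)+\mathcal N(0,\sigma^2I)$, with probability at least $1-\sigma^2$,*
$$\sup_\Omega\|\nabla\tilde g-\nabla g\|\le C_d\,\ell^2\,(r\sigma^{2/d}+\sigma).$$

**Algorithm 1 (Scenario S1).** Set $\sigma=8\sqrt{\log(1/\delta)/Q}$.

1. In round $t$, store $\Phi_{\mathbb B}(f_t)+\mathcal N(0,T\sigma^2I)$.
2. Average the $T$ stored vectors and decode the result as $\tilde f$.
3. Output $\arg\min_{\mathbb B}\tilde f$.

**Algorithm 2 (Scenario S2).** Set $\sigma=8\sqrt{2T\log(1/\delta)}/(\varepsilon N)$ and $\Gamma=C_d\kappa\ell^2$, with $C_d$ sufficiently large. Let $r_1=2$ and $r_t=\Gamma(r_{t-1}\sigma^{2/d}+\sigma)$. In round $1$, set $\Omega_1=\mathbb B$ and store $\Phi_{\Omega_1}(f_1)+\mathcal N(0,\sigma^2I)$. In each round $t\ge2$:

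1. Decode the previous round's summary as $\tilde g$.
2. Compute $x_t=\arg\min_{\Omega_{t-1}}\frac12(\tilde g+f_t)$.
3. Store $\omega_t$, the projection of $x_t+\mathcal N(0,\kappa^2\sigma^2I)$ onto $\mathbb B$.
4. Set $\Omega_t=\{\omega\in\mathbb B:\|\omega-\omega_t\|\le r_t/2\}$ and store $\Phi_{\Omega_t}(f_t)+\mathcal N(0,\sigma^2I)$.

The output is $\omega_T$. In either algorithm, if $\sigma>1/2$ we output $0$, for which the claimed bounds are trivial.

## 6. Conclusion

We determined the optimal rates of CFL when only private summaries survive between rounds. In low dimension, a summary of $N$ clients is as useful as about $(\varepsilon N)^2$ gradient evaluations on a grid. In high dimension, one visit leaves a constant worst-case error, and repeated visits cannot beat accelerated gradient descent.

These results concern the full class of smooth convex objectives. They do not rule out better summaries for structured losses such as quadratics or linear models. The exact transition between the two dimension regimes also remains open.

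## A. Techniques

The upper bounds use the following three facts.

**Lemma A.1 (Gaussian composition; Bun & Steinke, 2016).** *Consider adaptively chosen vector releases, at most $k$ of which directly use any given client. Suppose each receives Gaussian noise whose standard deviation per coordinate is $4\sqrt{k\log(1/\delta)}/\varepsilon$ times a bound on its Euclidean sensitivity. If $\varepsilon\le1$ and $\delta\le1/2$, the transcript is $(\varepsilon,\delta)$-private.*

**Lemma A.2 (Accelerated stochastic gradient; Lan, 2012; Ghadimi & Lan, 2013).** *Let $f\in\mathcal F_\mu$ have a minimizer in $\mathbb B$. With $k$ unbiased gradient queries in $\mathbb B$, each of variance at most $V$, one can achieve expected error $C(k^{-2}+\sqrt{V/k})$. If $\mu>0$, one can achieve $C(e^{-ck\sqrt\mu}+V/(\mu k))$.*

**Lemma A.3 (Stability of minimizers).** *Let $g$ and $\tilde g$ be differentiable and $\mu$-strongly convex, with $\|\nabla g-\nabla\tilde g\|\le a$ on a closed convex set $\Omega$. Their minimizers $x,\tilde x$ over $\Omega$ satisfy $\|x-\tilde x\|\le a/\mu$.*

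*Proof.* Strong convexity and the two optimality conditions give
$$\mu\|\tilde x-x\|^2\le\langle\nabla g(\tilde x)-\nabla g(x),\tilde x-x\rangle\le\langle\nabla g(\tilde x)-\nabla\tilde g(\tilde x),\tilde x-x\rangle\le a\|\tilde x-x\|.\qquad\square$$

## B. Lower bounds

We first show that a private summary hides a typical entry of a large table. It follows that two cohorts can follow only one pointer per round. We then construct objectives whose minimizer reveals the last pointer.

For a random variable $U\in[K]$, write
$$\beta(U\mid V)=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(U\mid V),\mathrm{Unif}[K]\big).$$
By Jensen's inequality, conditioning on more variables cannot decrease $\beta$.

### B.1. A private summary hides a typical entry

A *random table* with parameter $q\in(0,1)$ has $K$ independent entries $(\theta_k,c_k)$. The pointer $c_k$ is uniform on $[K]$. Independently, $\theta_k=\pi/2$ with probability $1-q$, and otherwise $\theta_k$ is uniform on $[0,\pi/2]$. An entry is *full* if $\theta_k=\pi/2$.

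To draw a *row* $x\in([K]\cup\{\bot\})^K$, draw independent bits $X^k$ with means $p_k=\sin^2\theta_k$. Set $x^k=c_k$ if $X^k=1$, and $x^k=\bot$ otherwise. A full entry appears in every row.

**Lemma B.1 (Hidden entry).** *Draw $n$ batches of $N$ rows, independently given the table. Suppose $Y_t$ is generated from $Y_{<t}$ and batch $t$, and that $Y=(Y_1,\dots,Y_n)$ is $(\varepsilon,\delta)$-private with respect to each row, with $\varepsilon\le1$. Then*
$$\frac1K\sum_{k=1}^K\beta(c_k\mid Y)\le\frac{13}q\Big(\varepsilon N\sqrt{n/K}+nN\delta\Big).$$

*Proof.* In Steps 1 and 2 the table is fixed. For row $i$ of batch $t$, let
$$Z^k_{t,i}=\frac{X^k_{t,i}-p_k}{\sqrt{p_k(1-p_k)}},$$
with $Z^k_{t,i}=0$ if $p_k\in\{0,1\}$.

*Step 1: one row.* Fix $(t,i)$ and write $X,Z^k$ for its variables. Let $P$ be the law of $Y_{\le t}$. For each value $\xi$ of positive probability, let $P_\xi$ be the law of $Y_{\le t}$ given $X=\xi$, and let $w_\xi=dP_\xi/dP$. Averaging the privacy inequality over the other rows and the replacement row gives
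$$P_\xi(S)\le e^\varepsilon P(S)+\delta,\qquad P(S)\le e^\varepsilon P_\xi(S)+\delta.$$
Let $\bar w_\xi$ be $w_\xi$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Applying these inequalities to $\{w_\xi>e^\varepsilon\}$ and $\{w_\xi<e^{-\varepsilon}\}$ shows that $\int|w_\xi-\bar w_\xi|\,dP\le2\delta$.

By Bayes' rule, $\mathbb E[Z^k\mid Y_{\le t}=y]=a^k(y)+b^k(y)$, where
$$a^k(y)=\mathbb E_X[Z^k(\bar w_X(y)-1)],\qquad b^k(y)=\mathbb E_X[Z^k(w_X(y)-\bar w_X(y))].$$
The nonzero $Z^k$ are orthonormal. Bessel's inequality and $\mathbb E|Z^k|\le1$ give
$$\sum_ka^k(y)^2\le(e^\varepsilon-1)^2\le4\varepsilon^2,\qquad\mathbb E|b^k(Y_{\le t})|\le2\delta.\tag{1}$$

*Step 2: all rows.* Let $M_t^k=\sum_i\mathbb E[Z^k_{t,i}\mid Y_{\le t}]$. Batch $t$ is independent of $Y_{<t}$, so the $M_t^k$ are martingale differences. Later summaries depend on batch $t$ only through $Y_{\le t}$. Hence
$$M^k:=\sum_tM_t^k=\mathbb E\Big[\sum_{t,i}Z^k_{t,i}\,\Big|\,Y\Big].$$
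Summing the decomposition of Step 1 over $i$ gives $M_t^k=U_t^k+W_t^k$. By (1),
$$\sum_k(U_t^k)^2\le4\varepsilon^2N^2,\qquad\mathbb E|W_t^k|\le2N\delta.$$
Subtract from $U_t^k$ and $W_t^k$ their conditional means given $Y_{<t}$. These means sum to zero, so orthogonality of martingale differences yields
$$s_k:=\mathbb E|M^k|\le\Big(\sum_t\mathbb E(U_t^k)^2\Big)^{1/2}+4nN\delta.$$
By Cauchy–Schwarz, for every table,
$$\frac1K\sum_ks_k\le2\varepsilon N\sqrt{n/K}+4nN\delta.\tag{2}$$

*Step 3: erasing an entry.* For $0<\theta_k<\pi/2$, the score of the rows with respect to $\theta_k$ is $2\sum_{t,i}Z^k_{t,i}$. Since $M^k$ has mean zero, every event $S$ satisfies
$$\Big|\frac{\partial}{\partial\theta_k}\Pr(Y\in S\mid\text{table})\Big|=2\big|\mathbb E[\mathbf 1_S(Y)M^k]\big|\le s_k.$$
Setting $\theta_k$ to zero therefore changes the law of $Y$ by at most $\int_0^{\pi/2}s_k\,d\theta_k$ in total variation. The prior of $\theta_k$ dominates $q$ times the uniform law. The average of this integral over the table is thus at most $\zeta_k:=\frac\pi{2q}\mathbb Es_k$.

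When $\theta_k=0$, no row contains entry $k$, so $Y$ is independent of $c_k$. Hence $\mathrm{Law}(Y,c_k)$ is within $\zeta_k$ of a product law whose second factor is uniform. Its first factor is within $\zeta_k$ of $\mathrm{Law}(Y)$, so $\beta(c_k\mid Y)\le2\zeta_k$. Averaging over $k$ and using (2) finishes the proof, since $4\pi<13$. $\square$

### B.2. Private pointer chasing

Choose the depth $J$ and the table parameters as follows.

- In S1, let $J=2$ and $q=1/8$. Let $K$ be the smallest even integer at least $2000^2Q$.
- In S2, let $J=T$ and $q=1/(8T)$. Let $K$ be the smallest even integer at least $(2000T^2\varepsilon N)^2$.

Draw independent tables $1,\dots,J-1$ and an independent uniform $\nu_1\in[K]$. Let $\nu_{j+1}$ be the pointer at position $\nu_j$ of table $j$.

A client of type $A$ receives one independent row from each odd table. A client of type $B$ receives $\nu_1$ and one independent row from each even table. In S2, the types are the two cohorts. In S1, the first $T/2$ rounds contain type $A$ and the remaining rounds contain type $B$. In both cases, $f$ gives weight $1/2$ to each type.

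Let $\mathcal E$ be the event that entry $\nu_j$ of table $j$ is full for every $j<J$. Since $\nu_j$ is independent of table $j$, we have $\Pr(\mathcal E)\ge7/8$.

**Lemma B.2 (Hidden last pointer).** *If each client's objective is a function of the data it receives, every private algorithm satisfies $\beta(\nu_J\mid Y,\nu_{<J})\le1/8$.*

*Proof. Scenario S1.* The index $\nu_1$ is independent of the table and of $Y_{\le T/2}$. The later summaries are generated from $(Y_{\le T/2},\nu_1)$. By Lemma B.1 with $n=T/2$,
$$\beta(\nu_2\mid Y,\nu_1)=\frac1K\sum_k\beta(c_k\mid Y_{\le T/2})\le104\cdot\frac2{2000}<\frac18.$$

*Scenario S2.* Let the input of a cohort consist of its tables and rows, together with $\nu_1$ for cohort $B$. The two inputs are independent. They remain independent given $(\nu_{\le j},Y_{\le t})$, for any $j$ and $t$. To see this, reveal the pointers and then the summaries one at a time. Each is generated from one input and the variables already revealed, so each conditioning reweights only one factor of the product law.

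Write $V_j=(Y_{\le j},\nu_{<j})$ and $h_j=\beta(\nu_j\mid V_j)$. Cohort $A$ generates $Y_1$, so $h_1=0$.

Fix $j<T$, and let $c_1,\dots,c_K$ be the pointers of table $j$. This table belongs to the cohort present in round $j$, while $\nu_j$ is determined by $V_j$ and the other cohort's input. Thus $\nu_j$ and table $j$ are independent given $V_j$. Define
$$\phi(v,k)=\mathrm{TV}\big(\mathrm{Law}(c_k\mid V_j=v),\mathrm{Unif}[K]\big)\in[0,1].$$
Then
$$\beta(\nu_{j+1}\mid V_j,\nu_j)=\mathbb E\phi(V_j,\nu_j)\le h_j+\frac1K\sum_k\beta(c_k\mid V_j).\tag{3}$$

Let $O$ contain all inputs except table $j$ and its rows. It is independent of that table and its rows, and it determines $\nu_{<j}$. For fixed $O$, the transcript $Y_{\le j}$ is a private function of the $N$ rows of table $j$. Apply Lemma B.1 with $n=1$, treating this transcript as a single summary. The last term of (3) is at most
$$\frac1K\sum_k\beta(c_k\mid Y_{\le j},O)\le104T\Big(\frac{\varepsilon N}{\sqrt K}+N\delta\Big)\le\frac1{8T}.$$

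Finally, $Y_{j+1}$ is generated by the cohort that does not hold table $j$. It is therefore independent of $\nu_{j+1}$ given $(V_j,\nu_j)$, and the left side of (3) equals $h_{j+1}$. Hence $h_{j+1}\le h_j+1/(8T)$, and $h_T\le1/8$. $\square$

**Lemma B.3 (Reduction to optimization).** *Let $\mu'\ge\mu$ be positive. Suppose all possible client data are mapped to objectives in $\mathcal F_{\mu'}$. Suppose also that there are points $\omega(k_1,\dots,k_J)\in\mathbb B$ and $r>0$ such that:*

*(a) on $\mathcal E$, we have $\nabla f(\omega(\nu_1,\dots,\nu_J))=0$;*

*(b) for every $k_{<J}$, every open ball of radius $r$ contains $\omega(k_{<J},k)$ for at most $K/2$ values of $k$.*

*Then the minimax error is at least $\mu'r^2/8$.*

*Proof.* The set $S=\{k:\|\hat\omega-\omega(\nu_{<J},k)\|<r\}$ is determined by $(Y,\nu_{<J})$ and has size at most $K/2$. Lemma B.2 gives $\Pr(\nu_J\in S)\le5/8$. With probability at least $1/4$, therefore, $\mathcal E$ holds and $\nu_J\notin S$. In that case the error is at least $\mu'r^2/2$. The event $\mathcal E$ does not depend on the algorithm's randomness, and on $\mathcal E$ the minimizer lies in $\mathbb B$. Some admissible instance thus has expected error at least $\mu'r^2/8$. $\square$

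### B.3. Lower bounds in Theorems 4.1 and 4.2

Here the pointers become the successive digits of the minimizer.

*Geometry.* Put $h=K^{-1/d}$. A maximal $h$-separated subset of $\mathbb B$ has at least $h^{-d}=K$ points, by comparison of volumes. Choose $K$ such points $z_1,\dots,z_K$. Set $z_k^{(j)}=z_k$ for $j<J$ and $z_k^{(J)}=(-1)^ke_1$, where $e_1$ is a fixed unit vector.

Fix a $C^2$ piecewise polynomial $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. For $\|z\|\le1$, let $\psi_z(v)=\chi(\|v\|^2)\langle z,v\rangle$. Its Hessian is
$$2\chi'\big(zv^\top+vz^\top+\langle z,v\rangle I\big)+4\chi''\langle z,v\rangle vv^\top.$$
Thus $\|\nabla\psi_z\|$ and $\|\nabla^2\psi_z\|$ are bounded by an absolute constant $C_1\ge1$. Define
$$s=\frac h{16C_1},\qquad\varrho_j=\frac{s^{j-1}}4,\qquad b_j=\frac{h\varrho_j}4,\qquad\omega(k_{\le j})=\sum_{l\le j}\varrho_lz_{k_l}^{(l)}.$$
All these points have norm at most $1/2$.

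For $j<J$, call the open balls of radius $b_j$ around the points $\omega(k_{\le j})$ the *level-$j$ balls*. The *core* of such a ball is the concentric closed ball of half the radius. If two index sequences first differ at $l\le j$, their centers are at distance at least $\varrho_l(h-4s)\ge2b_j$. Hence the level-$j$ balls are disjoint. Moreover, $2\varrho_{j+1}\le b_j/2$. It follows that each level-$(j+1)$ ball lies in its parent's core, and that $\omega(k_{\le J})$ lies in the cores of all its ancestors.

*Objectives.* For a row $x$ of table $j$, let
$$H_{j,x}(\omega)=\varrho_{j+1}b_j\sum_{k_{\le j}:\ x^{k_j}\ne\bot}\psi_{z^{(j+1)}_{x^{k_j}}}\Big(\frac{\omega-\omega(k_{\le j})}{b_j}\Big).$$
A client with rows $x_j$ has objective
$$g(\omega)=\frac14\|\omega\|^2-\sum_jH_{j,x_j}(\omega)-\mathbf 1_{\{\text{type }B\}}\,\varrho_1\langle z_{\nu_1},\omega\rangle,$$
where the sum runs over its own tables.

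The Hessian of each bump vanishes on its core and outside its ball. The remaining open shells are disjoint, within and across levels. On a shell, the Hessian has norm at most $C_1\varrho_{j+1}/b_j=1/4$. Therefore $\frac14I\preceq\nabla^2g\preceq\frac34I$. Also, $\|\nabla g(0)\|\le\varrho_1+2C_1\varrho_2\le1$. Hence $g\in\mathcal F_{1/4}$.

*Minimizer.* On $\mathcal E$, every row $x$ of table $j$ has $x^{\nu_j}=\nu_{j+1}$. At $\omega^\star=\omega(\nu_{\le J})$, this gives $\nabla H_{j,x}(\omega^\star)=\varrho_{j+1}z^{(j+1)}_{\nu_{j+1}}$. Consequently,
$$\nabla f(\omega^\star)=\frac12\omega^\star-\frac12\sum_{j=1}^J\varrho_jz^{(j)}_{\nu_j}=0.$$
This proves condition (a). Condition (b) holds with $r=\varrho_J$: the last pointer selects one of two points at distance $2\varrho_J$, and each corresponds to $K/2$ values.

Lemma B.3 gives the lower bound
$$\frac{\varrho_J^2}{32}=2^{-9}(16C_1)^{-2(J-1)}K^{-2(J-1)/d}.$$
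Taking $J=2$ and $K\le CQ$ proves the lower bound of Theorem 4.1. Taking $J=T$ and $K\le C(T^2\varepsilon N)^2$ proves that of Theorem 4.2. $\square$

### B.4. Lower bounds in Theorem 4.3

Here each link of Nesterov's chain is hidden among the facets of a polyhedron. The squared distance to a polyhedron has a smoothness constant independent of the number of facets.

*Geometry.* Let $0<\mu\le1/64$ and $b=\lceil5\kappa\log K\rceil$. There are unit vectors $u_1,\dots,u_K\in\mathbb R^b$ with
$$|\langle u_k,u_l\rangle|\le\sqrt\mu\qquad(k\ne l).\tag{4}$$
Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $K^2e^{-b\mu/2}<1$.

Write $\omega=(\omega_1,\dots,\omega_T)\in(\mathbb R^b)^T$. This uses $Tb\le C\kappa T\log(NT)$ coordinates. Any further coordinates appear only in the quadratic term below. Set
$$\gamma=4\sqrt\mu\le\tfrac12,\qquad a_j=\sqrt\gamma(1-\gamma)^{j-1},\qquad\lambda_j=\frac{\mu a_{j+1}}\gamma.$$
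Let $\eta_j=1$ for $j<T$ and $\eta_T=\sqrt\gamma$. For $1\le j<T$, define
$$\tau_j=\gamma a_j-4(1+\eta_{j+1}^2)\lambda_j\ \ge\ \gamma a_j-\frac{8\mu a_j}\gamma=2\sqrt\mu\,a_j.\tag{5}$$

*Objectives.* A row $x$ of table $j$ defines the polyhedron
$$\mathcal C_{j,x}=\big\{(v,v'):\ \langle u_k,v\rangle-\eta_{j+1}\langle u_{x^k},v'\rangle\le\tau_j\ \text{ whenever }x^k\ne\bot\big\},$$
which contains the origin. A client with rows $x_j$ has objective
$$g(\omega)=\frac\mu2\|\omega\|^2+\frac14\sum_j\mathrm{dist}\big((\omega_j,\omega_{j+1}),\mathcal C_{j,x_j}\big)^2-\mathbf 1_{\{\text{type }B\}}\,2\lambda_0\langle u_{\nu_1},\omega_1\rangle.$$
For a nonempty closed convex set, $\frac12\mathrm{dist}^2$ is convex and $1$-smooth, and its gradient is the identity minus the projection. A client's tables all have the same parity, so its distance terms involve disjoint pairs of blocks. Hence $g$ is $\mu$-strongly convex and $(\mu+\frac12)$-smooth. Since $\|\nabla g(0)\|\le2\lambda_0\le1$, we have $g\in\mathcal F_\mu$.

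*Minimizer.* Define $\omega(k_{\le T})=\big((a_j/\eta_j)u_{k_j}\big)_{j\le T}$. Its squared norm is at most
$$\gamma\sum_{j<T}(1-\gamma)^{j-1}+(1-\gamma)^{T-1}=1.$$
Assume $\mathcal E$ and put $\omega^\star=\omega(\nu_{\le T})$. Every row of table $j$ contains the constraint with normal
$$n_j=(u_{\nu_j},-\eta_{j+1}u_{\nu_{j+1}}).$$
By (5),
$$\langle n_j,(\omega_j^\star,\omega_{j+1}^\star)\rangle=a_j-a_{j+1}=\tau_j+4\lambda_j\|n_j\|^2.$$
The projection onto this one halfspace is therefore
$$(\omega_j^\star,\omega_{j+1}^\star)-4\lambda_jn_j=\big(y\,u_{\nu_j},\ (y'/\eta_{j+1})\,u_{\nu_{j+1}}\big),\tag{6}$$
where $y=a_j-4\lambda_j$ and $y'=a_{j+1}+4\lambda_j\eta_{j+1}^2$. Since $y-y'=\tau_j$, we have $0\le y'\le y\le a_j$.

The point (6) satisfies every other constraint of the row. Indeed, for $k\ne\nu_j$, (4) and (5) give
$$y\langle u_k,u_{\nu_j}\rangle-y'\langle u_{x^k},u_{\nu_{j+1}}\rangle\le2\sqrt\mu\,a_j\le\tau_j.$$
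This includes the case $x^k=\nu_{j+1}$, where the second term is nonpositive. Thus (6) is the projection onto the whole polyhedron, for every row.

Each cohort has weight $1/2$, so table $j$ contributes $\lambda_jn_j$ to $\nabla f(\omega^\star)$. For $j<T$, block $j$ of this gradient is
$$(\mu a_j+\lambda_j-\lambda_{j-1})u_{\nu_j}=0,$$
where for $j=1$ the term $-\lambda_0$ comes from the linear part of $g$. Block $T$ is
$$\big(\mu a_T/\sqrt\gamma-\sqrt\gamma\,\lambda_{T-1}\big)u_{\nu_T}=0.$$
This proves condition (a).

*Conclusion.* The last block of $\omega(k_{<T},k)$ is $(1-\gamma)^{T-1}u_k$, and distinct vectors $u_k$ are at distance at least $1$. Condition (b) therefore holds with $r=\frac12(1-\gamma)^{T-1}$. Lemma B.3 gives
$$\mathcal R_2\ge\frac\mu{32}(1-4\sqrt\mu)^{2(T-1)}.$$

For the general convex case, use this construction with strong convexity $1/(64T^2)$. Its dimension is $O(T^3\log(NT))$. Bernoulli's inequality gives $(1-\frac1{2T})^{2(T-1)}\ge\frac14$, so $\mathcal R_2\ge2^{-13}T^{-2}$. $\square$

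### B.5. Proof of Theorem 4.4

For an absolute constant $h\in(0,1)$, there are binary codes of constant rate that can be encoded, and decoded from a fraction $h^2$ of errors, in polynomial time (Spielman, 1996). Encode each string $k\in\{0,1\}^{m(\lambda)}$ as a point $z_k\in\{\pm d^{-1/2}\}^d$. These points are $h$-separated.

Use the construction of Appendix B.3 with $J=2$, these points, and this value of $h$. A type-$A$ client is now specified by a key, and its bump at index $k$ has direction $(-1)^{\mathrm{Dec}(\mathrm{key},k)}e_1$. A type-$B$ client is specified by a string $\nu_1$. The same calculation shows that all these objectives belong to $\mathcal F_{1/4}$.

If $\omega$ lies in the ball of index $k$, then $\|\omega/\varrho_1-z_k\|\le h/4$. The signs of $\omega$ and $z_k$ then differ in at most a fraction $h^2/16$ of the coordinates. Decoding the signs identifies the only bump that can be active, so values and gradients are computable in polynomial time.

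Suppose an efficient private algorithm has worst-case expected error at most $\varrho_2^2/80$ for infinitely many $\lambda$. Generate $N$ keys, give one to each type-$A$ client, and compute $Y_1$. From $Y_1$, build the following decoder. On ciphertext $k$, it simulates round $2$ with $\nu_1=k$. It returns the bit $a$ for which $\varrho_1z_k+(-1)^a\varrho_2e_1$ is nearest to $\hat\omega$.

When all keys decrypt correctly, the point corresponding to the plaintext is the minimizer. A wrong answer then implies error at least $\varrho_2^2/8$. The decoder's overall failure probability is therefore at most $1/10+o(1)$. By Markov's inequality, with probability at least $7/10-o(1)$ over the keys and $Y_1$, its success probability is at least $2/3$.

For large $\lambda$, tracing thus accuses some user with probability at least $1/2$. A uniformly chosen user $i$ is accused with probability at least $1/(2N)$. Now replace that user's key by the zero string when computing $Y_1$. By privacy, user $i$ is still accused with probability at least
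$$e^{-1}\Big(\frac1{2N}-\delta\Big)\ge\frac1{4eN}.$$
This is not negligible, although the decoder was built efficiently without key $i$. This contradicts Assumption 3. Since $\varrho_2$ is an absolute constant, the theorem follows. $\square$

## C. Upper bounds

### C.1. Proof of Lemma 5.1

The vector $\Phi_\Omega(g)$ has at most $C_d\sigma^{-2}$ coordinates. With probability at least $1-\sigma^2$, every noise coordinate has absolute value at most $C_d\sigma\sqrt\ell$.

For $v\in P_\Lambda$, undo the normalization and sum the noisy differences along the parent path from $v$ to $v_0$, including the noisy value of $D_0(g)$. The sum estimates $\nabla g(v)$ with error at most
$$a:=C_d\,\sigma\sqrt{\ell(\Lambda+1)}\sum_{l=0}^\Lambda B_l.$$
Since $d\ge2$, we have $B_l\le C_dr2^{\Lambda(d/2-1)}\le C_dr\sigma^{2/d-1}$ for $l\ge1$. As $\Lambda+1\le C\ell$, it follows that $a\le C_d\ell^2(r\sigma^{2/d}+\sigma)$.

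The decoder returns any $\tilde g\in\mathcal F_\mu$ whose gradients are within $a$ of these estimates on $P_\Lambda$. If there is none, it returns $\frac\mu2\|\omega\|^2$. On the event above, $g$ itself is feasible. Smoothness then gives
$$\sup_\Omega\|\nabla\tilde g-\nabla g\|\le2a+2r2^{-\Lambda}\le2a+4r\sigma^{2/d}.\qquad\square$$

### C.2. Upper bound in Theorem 4.1

Each client affects one release, of sensitivity at most $2/N$. Algorithm 1 is therefore private by Lemma A.1. By linearity, the averaged summary is $\Phi_{\mathbb B}(f)+\mathcal N(0,\sigma^2I)$, and $f\in\mathcal F_\mu$.

Lemmas 5.1 and A.3 give $\|\hat\omega-\omega^\star\|\le C_d\kappa\ell^2\sigma^{2/d}$ with probability at least $1-\sigma^2$. For all $\omega\in\mathbb B$,
$$f(\omega)-f(\omega^\star)\le\tfrac12\|\omega-\omega^\star\|^2\le2.\tag{7}$$
The expected error is thus at most $C_d\kappa^2\ell^4\sigma^{4/d}+2\sigma^2=\tilde O(Q^{-2/d})$. $\square$

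### C.3. Upper bound in Theorem 4.2

Fix the previous transcript. Replacing a current client changes the gradient of $\frac12(\tilde g+f_t)$ by at most $2/N$ on $\mathbb B$. By Lemma A.3, $x_t$ has sensitivity at most $2\kappa/N$. Each summary has sensitivity at most $2/N$, and there are at most $2T$ releases. Algorithm 2 is private by Lemma A.1.

Suppose $\omega^\star\in\Omega_{t-1}$, which holds for $t=2$. The function $\tilde g$ approximates the absent cohort's objective on $\Omega_{t-1}$. Lemma 5.1, Lemma A.3 and a Gaussian tail bound show that, except with probability $2\sigma^2$,
$$\|\omega_t-\omega^\star\|\le C_d\kappa\ell^2(r_{t-1}\sigma^{2/d}+\sigma).$$
For a large enough constant in $\Gamma$, the right side is at most $r_t/2$, so $\omega^\star\in\Omega_t$.

Induction on $t$ gives $r_t\le2(2\Gamma)^{t-1}(\sigma^{2(t-1)/d}+\sigma)$. By (7), the expected error is at most
$$r_T^2/8+4T\sigma^2=\tilde O\big((\varepsilon N)^{-4(T-1)/d}+(\varepsilon N)^{-2}\big).\qquad\square$$

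### C.4. Upper bounds in Theorem 4.3

In each pair of rounds, both cohorts release their average gradient at the same point of $\mathbb B$. Each release has sensitivity at most $4/N$. With the noise of Lemma A.1 for $k=T$, the transcript is private. It provides $\lfloor T/2\rfloor$ unbiased gradients of $f$, each of variance
$$V\le\frac{CdT\log(1/\delta)}{\varepsilon^2N^2}.$$
Lemma A.2 gives both upper bounds. $\square$
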